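\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Claim}[Theorem]{Claim}
\newenvironment{Proof}[1][.]{\medskip\noindent\textbf{Proof#1} }{\hfill$\Box$\medskip}

\title{Predictable Costs for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With full information, the total cost of a standard no-regret algorithm is determined by the cost sequence up to $O(\sqrt T)$. With bandit feedback, two runs on the same sequence can differ by order $T^{2/3}$ or even $T$. High probability regret bounds do not exclude this, since they limit the cost only from above. We ask whether the extra variability is a necessary price of bandit feedback, and show that it is not. We give an algorithm for $n$ arms with regret $O(\sqrt{nT}\log(nT))$ whose cost, on every fixed sequence, stays within the same distance of the cost of full information Fixed Share, from above \emph{and from below}. At this level of regret, its standard deviation is optimal up to logarithmic factors. We also show that every algorithm with such guarantees must track a changing best arm, even though it is only asked to compete with a fixed one. Finally, the two-sided guarantee cannot be extended to adaptive adversaries: there, every algorithm with regret $\tilde O(\sqrt T)$ can be driven $\tilde\Omega(T^{7/12})$ away from any Lipschitz, shift-equivariant benchmark.
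\end{abstract}

\section{Introduction}

In the online decision problem, a \emph{master} selects one of $n$ experts in each of $T$ rounds and pays that expert's cost. A master with small worst-case regret has to randomize, so its total cost is random even when the cost sequence is fixed. With full information this matters little. The sampling probabilities of Hedge or of Follow the Perturbed Leader (FPL) are functions of the sequence, and the total cost lies within $O(\sqrt T)$ of a number that can be computed from the sequence.

In his analysis of FPL for bandits, Poland \cite[Proposition 3]{Poland} gives a deviation bound of order $\sqrt T$ for his algorithm bFPL. The martingale argument behind it compares the actual cost with the sum of its \emph{conditional} expectations. For a bandit algorithm, this sum is itself random. Take two experts with costs $(0,1)$ in the first third of the game and $(1,0)$ afterwards. The cumulative cost estimates of bFPL have errors of order $T^{2/3}$, and these errors decide when it moves to the second expert. This raises a question. \emph{Is there any bandit algorithm with near-optimal regret whose cost lies within about $\sqrt T$ of its unconditional expectation, on every cost sequence?}

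The known results leave this open, and mostly point to a negative answer. Exp3 can have variance of order $T^2$ \cite[Chapter 11]{LS}. Pogodin and Lattimore \cite{PL} proved the same for a class of algorithms that includes the minimax optimal INF. The high probability bounds of \cite{Auer,DH,AB,Neu} say that the cost is not much larger than that of the best expert, but it may be smaller by a large and random amount. Bounds from below are known with full information \cite{GM,GMM}. For stochastic bandits, small regret is known to conflict with accurate estimation of the gap between two arms \cite{SW} and with a predictable number of pulls of each arm \cite{CL,WYZ}. For instance, Chen and Lu \cite{CL} show that regret $O(\sqrt T)$ forces the number of pulls to have standard deviation $\Omega(T)$ on some instance. We know of no earlier adversarial bandit algorithm with regret $\tilde O(\sqrt T)$ whose cost has been shown to have variance $\tilde O(T)$.

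In this work we answer the question positively. Fixed Share \cite{HW} provides a benchmark that forgets the distant past (Section \ref{secBench}). We construct a bandit algorithm whose cost follows this benchmark on both sides within $O(\sqrt{nT}\log(nT))$, and whose regret is of the same order (Section \ref{secAlg}). Its one unusual rule is to restart from the uniform distribution whenever it is doing \emph{too well}. The bound is sharp up to logarithmic factors, and forgetting is unavoidable: the cost of the best fixed expert cannot be followed more closely than $T^{2/3}$ (Section \ref{secLower}). Poland's main theme is that bounds against oblivious adversaries carry over to adaptive ones. For our two-sided bound this fails by a polynomial factor, for every algorithm and every benchmark (Section \ref{secAdaptive}).

\section{Benchmarks and Fixed Share}\label{secBench}

There are $n\geq2$ experts and $T\geq2$ rounds, and $T$ is known. In round $t$ the adversary fixes $c_t\in[0,1]^n$, and the master selects $I_t$ and observes only $c_t^{I_t}$. We write $c^i_{1:t}=\sum_{r\leq t}c^i_r$ and $C_t=\sum_{r\leq t}c_r^{I_r}$. An \emph{oblivious} adversary is a fixed sequence $c=(c_1,\dots,c_T)$. An \emph{independent} adversary draws $c_1,\dots,c_T$ independently from distributions fixed in advance, which may vary with $t$. Fixed sequences are a special case. An \emph{adaptive} adversary may randomize and let $c_t$ depend on the earlier costs and decisions. Logarithms are natural.

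A master has \emph{regret $R$} if $\E C_T-\min_ic^i_{1:T}\leq R$ for every fixed sequence. It has \emph{fluctuation $\sigma$} if $\Var C_T\leq\sigma^2$ for every independent adversary.

A \emph{benchmark} is a real function $f$ of the cost sequence with two properties. Replacing one cost vector changes $f$ by at most $1$, and adding the same number to all costs of one round adds this number to $f$. The costs of the best expert and of the best sequence of experts with $k$ switches are examples. A master \emph{shadows} $f$ with error $\rho$ against a class of adversaries if $\E(C_T-f(c))^2\leq\rho^2$ for each adversary in the class.

\begin{Prop}\label{propShadow}
A master that shadows a benchmark with error $\rho$ against oblivious adversaries has fluctuation $\rho+\sqrt T/2$.
\end{Prop}

\begin{Proof}
For an independent adversary, conditioning on $c$ gives $\E(C_T-f(c))^2\leq\rho^2$. The Efron--Stein inequality gives $\Var f(c)\leq T/4$. Standard deviations are subadditive.
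\end{Proof}

We now define the benchmark that we will shadow. Set
\[
\eta=\frac1{\sqrt{nT}},\qquad\alpha=\frac1{2T},\qquad L=\log\frac n\alpha=\log(2nT)>2.
\]
Let $\pi_1,\pi_2,\dots$ be the Markov chain on the experts with uniform initial distribution and transition matrix $K(i,j)=(1-\alpha)\mathbf 1_{i=j}+\alpha/n$. Each $\pi_t$ is uniform. This chain only serves as a prior, and $\E_\pi$ averages over it with everything else held fixed. For a real array $z=(z_t^i)$ and an interval $J$ of rounds, let
\[
Z_J(z)=\E_\pi\exp\Big(-\eta\sum_{r\in J}z_r^{\pi_r}\Big),\qquad F_t(z)=-\tfrac1\eta\log Z_{(0,t]}(z),\qquad F_0=0.
\]
This is the description of Fixed Share by paths of experts \cite{Vovk}. Its weights are $q_1^i=1/n$ and $q^j_{t+1}\propto\sum_iq_t^ie^{-\eta z_t^i}K(i,j)$, normalized to sum to one. They satisfy
\begin{equation}\label{eqForward}
q_t^i\geq\frac\alpha n\qquad\text{and}\qquad e^{-\eta(F_t-F_{t-1})}=\sum_iq_t^ie^{-\eta z_t^i}.
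\end{equation}
The function $F_T$ is a benchmark. By Hoeffding's lemma, the expected cost of full information Fixed Share up to time $t$ lies between $F_t(c)$ and $F_t(c)+\eta t/8$.

The \emph{posterior for $J$} is the law of $(\pi_r)_{r\in J}$ reweighted by $\exp(-\eta\sum_{r\in J}z_r^{\pi_r})/Z_J(z)$. Let $u_t^i$ be the probability of $\pi_t=i$ under the posterior for $(0,\tau]$. Jensen's inequality gives, for every array $y$,
\begin{equation}\label{eqConcave}
F_\tau(z+y)\leq F_\tau(z)+\sum_{t\leq\tau}\sum_iu_t^iy_t^i.
\end{equation}
The next statement makes precise in what sense Fixed Share forgets.

\begin{Prop}\label{propLocal}
Let $J=(s,t]$ and $t\leq\tau$. For every array $z$:

(a) $\alpha Z_J\leq e^{-\eta(F_t-F_s)}\leq nZ_J$.

(b) The law of $(\pi_r)_{r\in J}$ under the posterior for $(0,\tau]$ has density at most $e^{2L}$ with respect to the posterior for $J$.
\end{Prop}

\begin{Proof}
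Let $g(i)=nq_{s+1}^i\in[\alpha,n]$. By the Markov property,
\[
Z_{(0,t]}/Z_{(0,s]}=\E_\pi\Big[g(\pi_{s+1})\exp\Big(-\eta\sum_{r\in J}z_r^{\pi_r}\Big)\Big],
\]
which gives (a). The density in (b) is proportional to $g(\pi_{s+1})h(\pi_t)$, where $h(i)=\E_\pi[\exp(-\eta\sum_{t<r\leq\tau}z_r^{\pi_r})\mid\pi_t=i]$. The vector $h$ is $K$ times a positive vector, and the entries of $K$ lie in $[\alpha/n,1]$. So each of $g$ and $h$ varies by a factor of at most $n/\alpha=e^L$.
\end{Proof}

\section{A steady strategy against adversarial bandits}\label{secAlg}

Two obstacles stand in the way of shadowing $F$. First, the master has to estimate $F_t(c)$ within about $\sqrt T$. Heuristically, a fixed exploration rate $1/\sqrt T$ is not enough: the leader may change about $\sqrt T$ times, each change is noticed after a random delay of order $\sqrt T$, and these errors add up to about $T^{3/4}$. Second, a master that gets ahead of the benchmark must be kept from getting further ahead.

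Uniform play addresses both problems. It cannot beat Fixed Share by much on any interval, and it explores all experts at a high rate. The algorithm \emph{steady Fixed Share} (sFS) in Figure \ref{figAlg} therefore plays uniformly whenever its cost is at most the estimated benchmark. Otherwise it uses exponential weights with share rate $1/a_t$, where $a_t$ counts the rounds since the last restart. By (\ref{eqForward}), a round takes $O(n)$ operations. Logarithmic cost estimates of this kind appear in \cite{AB,NB}, and decreasing share rates in \cite{AKCV}. The new elements are the restart rule and the bound of Claim \ref{claimVar} that it yields.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
Set $a_1=1$ and $v_0^i=1/n$ for all $i$\\
For $t=1,\dots,T$\\
\hspace*{1.5em}set $p_t^i=(1-\frac1{a_t})v_{t-1}^i+\frac1{na_t}$\\
\hspace*{1.5em}sample $I_t$ from $p_t$, play it, and observe $c_t^{I_t}$\\
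\hspace*{1.5em}set $\hat c_t^i=\frac1\eta\log(1+\eta c_t^i/p_t^i)$ for $i=I_t$, and $\hat c_t^i=0$ otherwise\\
\hspace*{1.5em}set $W_t=\sum_ip_t^ie^{-\eta\hat c_t^i}$ and $v_t^i=p_t^ie^{-\eta\hat c_t^i}/W_t$\\
\hspace*{1.5em}compute $D_t=C_t-F_t(\hat c)$\\
\hspace*{1.5em}If $D_t\leq0$ Then set $a_{t+1}=1$ Else set $a_{t+1}=a_t+1$
\end{minipage}}
\caption{The algorithm sFS. A restart affects the sampling weights only. The estimated benchmark $F_t(\hat c)$ is never restarted.}\label{figAlg}
\end{center}
\end{figure}

\begin{Theorem}\label{thMain}
The algorithm sFS satisfies the following for every $\delta\in(0,1)$.

(a) For every fixed cost sequence, with probability at least $1-\delta$,
\[
\max_{t\leq T}|C_t-F_t(c)|\leq\sqrt{nT}\,\big(17L+3\log\tfrac1\delta\big).
\]

(b) For every adaptive adversary, with probability at least $1-\delta$,
\[
C_T-\min_ic^i_{1:T}\leq\sqrt{nT}\,\big(5L+2\log\tfrac1\delta\big).
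\]
In particular, sFS has regret $6L\sqrt{nT}$ and fluctuation $20L\sqrt{nT}$.
\end{Theorem}

We first prove three claims that hold for every realization of the game. Write $\hat F_t=F_t(\hat c)$, $D_0=0$, and
\[
X=\sum_{t=1}^T\frac{\eta^2}{p_t^{I_t}+\eta},\qquad\beta_t^i=\frac1{2na_tp_t^i}.
\]
For $p\in(0,1]$ and $c\in[0,1]$ we have
\begin{equation}\label{eqElem}
1-p+\frac{p^2}{p+\eta c}=1-\eta c+\frac{\eta^2c^2}{p+\eta c}\leq\exp\Big(-\eta c+\frac{\eta^2}{p+\eta}\Big).
\end{equation}
For $p=p_t^{I_t}$ and $c=c_t^{I_t}$, the left side is $W_t$.

Call $J=(s,t]$ a \emph{phase} if $a_r=r-s$ for all $r\in J$. In that case $D_s\leq0$. Phases need not be maximal, so each round is the last round of some phase, and each interval $(0,\tau]$ is a disjoint union of phases.

\begin{Claim}\label{claimPhase}
For every phase $J=(s,t]$,
\[
\frac{Z_J(\hat c-\beta/\eta)}{Z_J(\hat c)}\leq\exp(L+X-\eta D_t).
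\]
\end{Claim}

\begin{Proof}
For $r\in J$ let
\[
w_r^i=\E_\pi\Big[\mathbf 1_{\pi_r=i}\exp\sum_{s<m\leq r}\big(\beta_m^{\pi_m}-\eta\hat c_m^{\pi_m}\big)\Big],\qquad A_r=2a_r\prod_{s<m\leq r}W_m.
\]
We show $w_r^i\leq A_rv_r^i$ by induction. For $r=s+1$ we have $p_r^i=1/n$ and $\beta_r^i=1/2$, so $w_r^i=\sqrt e\,W_rv_r^i$. For later $r$ put $\theta=1/a_r$, so that $\alpha\leq\theta/2$ and $1-\theta=a_{r-1}/a_r$. Then
\[
\sum_jw_{r-1}^jK(j,i)\leq A_{r-1}\Big(v_{r-1}^i+\frac\alpha n\Big)\leq\frac{A_{r-1}}{1-\theta}\Big(p_r^i-\frac\theta{2n}\Big)\leq\frac{A_{r-1}}{1-\theta}\,p_r^ie^{-\beta_r^i}.
\]
Multiplying by $\exp(\beta_r^i-\eta\hat c_r^i)$ completes the induction. Summing over $i$ and using (\ref{eqElem}), we get
\[
Z_J(\hat c-\beta/\eta)\leq A_t\leq2T\exp\big(X-\eta(C_t-C_s)\big).
\]
By Proposition \ref{propLocal}(a), $Z_J(\hat c)\geq\frac1n\exp(-\eta(\hat F_t-\hat F_s))$. Divide, and use $D_s\leq0$.
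\end{Proof}

\begin{Claim}\label{claimBand}
For all $t$, we have $-2L\leq\eta D_t\leq L+X$.
\end{Claim}

\begin{Proof}
The ratio in Claim \ref{claimPhase} is at least $1$, which gives the upper bound. For the lower bound assume $D_t\leq0$, and let $s$ be minimal such that $D_s,\dots,D_t\leq0$. If $s=0$, then $D_s=0$. Otherwise $D_{s-1}>0$. Some expert has $\hat c_s^i=0$, so (\ref{eqForward}) gives $\eta(\hat F_s-\hat F_{s-1})\leq L$. In both cases $\eta D_s\geq-L$.

In each round $r\in(s,t]$ the play is uniform, so $\frac1n\sum_i\hat c_r^i\leq c_r^{I_r}$. Jensen's inequality gives $Z_{(s,t]}(\hat c)\geq e^{-\eta(C_t-C_s)}$. By Proposition \ref{propLocal}(a), $\eta(D_t-D_s)\geq\log\alpha\geq-L$.
\end{Proof}

The third claim says that the costs which matter in hindsight were sampled often enough. Its bound does not depend on how often the leader changes. Uniform play throughout would give $n\tau$.

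\begin{Claim}\label{claimVar}
Let $\hat u_t^i$ be the marginals of the posterior for $(0,\tau]$ with $z=\hat c$. Then
\[
\sum_{t\leq\tau}\sum_i\frac{\hat u_t^i}{p_t^i}\leq2nT(5L+X).
\]
\end{Claim}

\begin{Proof}
Let $J\subseteq(0,\tau]$ be a phase. The ratio in Claim \ref{claimPhase} is the mean of $\exp\sum_{r\in J}\beta_r^{\pi_r}$ under the posterior for $J$. By Claim \ref{claimBand} it is at most $e^{3L+X}$. By Proposition \ref{propLocal}(b), the mean under the posterior for $(0,\tau]$ is at most $e^{5L+X}$. Jensen's inequality and $a_r\leq|J|$ now give
\[
\frac1{2n|J|}\sum_{r\in J}\sum_i\frac{\hat u_r^i}{p_r^i}\leq\sum_{r\in J}\sum_i\hat u_r^i\beta_r^i\leq5L+X.
\]
Multiply by $2n|J|$ and sum over a partition of $(0,\tau]$ into phases.
\end{Proof}

\begin{Proof}[ of Theorem \ref{thMain}.]
Let $x=L+\log\frac1\delta$, and let $\E_t$ be the expectation over $I_t$ given the past and $c_t$. We derive three bounds by Markov's inequality. Each fails with probability at most $e^{-x}=\delta/(2nT)$.

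The $t$-th term of $X$ lies in $[0,1]$ and has conditional mean at most $n\eta^2=1/T$. Since $e^y\leq1+2y$ on $[0,1]$, we have $\E e^X\leq e^2$. The first bound is therefore
\begin{equation}\label{eqA}
X\leq2+x.
\end{equation}
Next we argue as in \cite{Neu}. For nonrandom numbers $u_t^i\in[0,1]$,
\[
\E_t\exp\Big(\eta\sum_iu_t^i\hat c_t^i\Big)=\sum_ip_t^i\Big(1+\frac{\eta c_t^i}{p_t^i}\Big)^{u_t^i}\leq1+\eta\sum_iu_t^ic_t^i\leq\exp\Big(\eta\sum_iu_t^ic_t^i\Big).
\]
This gives, for fixed $\tau$ and $u$, the second bound
\begin{equation}\label{eqB}
\eta\sum_{t\leq\tau}\sum_iu_t^i(\hat c_t^i-c_t^i)\leq x.
\end{equation}
Both bounds hold for adaptive adversaries. For the third, let $c$ be fixed and $b_t^i=\eta/p_t^i$. By (\ref{eqElem}), $\E_te^{-\eta(\hat c_t^i+b_t^i)}\leq e^{-\eta c_t^i}$. Applying this along each path of experts gives $\E Z_{(0,\tau]}(\hat c+b)\leq Z_{(0,\tau]}(c)$. The third bound is, for fixed $\tau$,
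\begin{equation}\label{eqC}
\eta F_\tau(c)\leq\eta F_\tau(\hat c+b)+x.
\end{equation}

(a) We use (\ref{eqA}), and for each $\tau$ we use (\ref{eqC}) and (\ref{eqB}), where $u$ consists of the marginals of the posterior for $(0,\tau]$ with $z=c$. These are nonrandom because $c$ is fixed. In total there are $2T+1\leq2nT$ events. By (\ref{eqConcave}) and (\ref{eqB}), $\eta\hat F_\tau\leq\eta F_\tau(c)+x$. By (\ref{eqC}), (\ref{eqConcave}), Claim \ref{claimVar} and $\eta^2nT=1$,
\[
\eta F_\tau(c)\leq\eta\hat F_\tau+10L+2X+x.
\]
Together with Claim \ref{claimBand} and (\ref{eqA}), this yields
\[
\eta|C_\tau-F_\tau(c)|\leq12L+2X+x\leq14L+3x=17L+3\log\tfrac1\delta.
\]

(b) We use (\ref{eqA}), and (\ref{eqB}) for each of the $n$ constant paths. Such a path has prior probability at least $(1-\alpha)^T/n\geq1/(2n)$. Hence $\eta\hat F_T\leq\eta c^i_{1:T}+x+L$ for all $i$. Claim \ref{claimBand} gives $\eta(C_T-c^i_{1:T})\leq2L+2+2x\leq5L+2\log\frac1\delta$.

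Integrating the tail in (b) gives regret $(5L+2)\sqrt{nT}$. Integrating the tail in (a) shows that sFS shadows $F_T$ with error $(17L+3\sqrt2)\sqrt{nT}$ against oblivious adversaries. The last assertion follows from Proposition \ref{propShadow} and $L>2$.
\end{Proof}

\section{Lower bounds}\label{secLower}

Part (a) of the next theorem shows that, at its level of regret, the fluctuation of sFS is optimal within a factor $O(L^2)$. Part (b) shows that the dependence on $T$ is already necessary on fixed sequences.

\begin{Theorem}\label{thLower}
Consider any master with regret $R$, where $\sqrt{nT}\leq R\leq T/8$.

(a) Its fluctuation is at least $nT/(200R)$.

(b) On some fixed sequence, $C_T$ has standard deviation at least $T/(100R)$.
\end{Theorem}

\begin{Proof}
(a) Let the master have fluctuation $\sigma$, and let $\Delta=2R/T\leq\frac14$. When all costs are independent fair bits, some expert $j$ is selected at most $T/n$ times in expectation. Let $m_t$ be the probability of $I_t=j$ in that game. Split the rounds greedily into intervals on which $\sum m_t\leq1/(8\Delta^2)$. All but the last have $\sum m_t\geq1/(8\Delta^2)-1\geq1/(16\Delta^2)$. So there are at most $1+16\Delta^2T/n\leq65R^2/(nT)$ intervals.

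Let $P_s$ be the law of the decisions and observations when the mean of expert $j$ is lowered to $\frac12-\Delta$ in all rounds after $s$. For one of our intervals $(s,s']$, the chain rule gives
\[
\mathrm{KL}(P_{s'}\|P_s)=-\tfrac12\log(1-4\Delta^2)\sum_{s<t\leq s'}m_t\leq4\Delta^2\sum_{s<t\leq s'}m_t\leq\tfrac12.
\]
By Pinsker's inequality, the measure $\min(P_s,P_{s'})$ has mass at least $\frac12$. Let $M_s$ be the mean of $C_T$ under $P_s$. Integrating $(M_s-M_{s'})^2\leq2(C_T-M_s)^2+2(C_T-M_{s'})^2$ against this measure shows $|M_s-M_{s'}|\leq\sqrt8\,\sigma\leq3\sigma$. But $M_T=T/2$ and $M_0\leq T/2-\Delta T+R=T/2-R$. Hence $R\leq195\,\sigma R^2/(nT)$.

(b) Let $\sigma_0$ be the largest standard deviation of $C_T$ on a fixed sequence of binary costs. It also bounds that of each $C_t$, since we can append zero costs. We generate signs $x_t\in\{-1,1\}$ before the game. Expert $1$ gets cost $(1+x_t)/2$ and all others get $(1-x_t)/2$. Let $r_t$ be the probability of $I_t=1$ on the prefix $x_1,\dots,x_{t-1}$, and draw $x_t$ with conditional mean $\Delta(2r_t-1)$, where now $\Delta=4R/T$.

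The master's expected cost is $\frac T2+\frac\Delta2\sum_t\E(2r_t-1)^2$, and the best expert pays at most $T/2$. So $\sum_t\E(2r_t-1)^2\leq T/2$, which means $\sum_t\E\,2r_t(1-r_t)\geq T/4$. Run the master twice, independently, on the same sequence, and let $Y_t$ be the difference of the two cumulative costs. Then $\E Y_t^2\leq2\sigma_0^2$ and
\[
\E Y_t^2-\E Y_{t-1}^2\geq\E\,2r_t(1-r_t)-2\Delta\,\E|Y_{t-1}|.
\]
Summing gives $2\sigma_0^2+12R\sigma_0\geq T/4$. Thus $\sigma_0\geq\min\{\sqrt T/4,\,T/(96R)\}=T/(96R)$.
\end{Proof}

\subsection{Tracking is necessary}

Neither regret nor fluctuation refers to a changing best expert. Nevertheless, the two together force the master to follow one. The reason is that a concentrated cost cannot depend much on how bad a rarely observed expert was. The proof uses the tension between regret and estimation studied in \cite{SW,CL}, with the master's own cost as the estimator.

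\begin{Theorem}\label{thTrack}
Let a master have regret $R$ and fluctuation $\sigma$. Let all costs be independent bits with means $\mu_t^i\in[\frac14,\frac34]$, and suppose the rounds split into $k$ intervals on each of which the vector $\mu_t$ is constant. Then
\[
\E C_T\leq\sum_{t=1}^T\min_i\mu_t^i+4k\sigma\sqrt R.
\]
\end{Theorem}

\begin{Proof}
We remove the gaps $\mu_t^i-\min_j\mu_t^j$ one interval at a time, \emph{starting with the first}, and keep the minima fixed. When all gaps are gone, the expected cost is $\sum_t\min_i\mu_t^i$.

Suppose the gaps before the interval $J$ have been removed. Let $\Delta^i\leq\frac12$ be the gaps on $J$. Multiply them by $y\in(0,1]$, and let $\nu^i$ be the resulting means on $J$ and $M(y)$ the expected total cost. The decisions in $J$ do not depend on later costs. Applying the regret bound with all later costs set to zero gives $y\,\E\sum_{t\in J}\Delta^{I_t}\leq R$. The derivative in $y$ of the log-likelihood of the decisions and observations is
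\[
\Psi=\sum_{t\in J}\frac{\Delta^{I_t}(c_t^{I_t}-\nu^{I_t})}{\nu^{I_t}(1-\nu^{I_t})}.
\]
This is a sum of martingale differences, so $\E\Psi=0$ and $\E\Psi^2\leq\frac{16}3\E\sum_{t\in J}(\Delta^{I_t})^2\leq\frac{8R}{3y}$. Therefore $|M'(y)|=|\E[C_T\Psi]|\leq\sigma\sqrt{8R/(3y)}$. Integration gives $|M(1)-M(0)|\leq4\sigma\sqrt R$.
\end{Proof}

We apply this to the best fixed expert and to bFPL. For $n=2$, bFPL explores in round $t$ with probability $\gamma_t=\Theta(t^{-1/3})$, independently of everything else. It forms unbiased importance weighted estimates from the exploration rounds only. In the other rounds it follows the leader, with exponential perturbations of scale $\Theta(t^{2/3})$. It has regret $O(T^{2/3})$ \cite[Theorem 2]{Poland}.

\begin{Prop}\label{propFPL}
Let $n=2$.

(a) A master that shadows $\min_ic^i_{1:T}$ against oblivious adversaries has error $\Omega(T^{2/3})$.

(b) On some fixed sequence, the cost of bFPL has standard deviation $\Omega(T^{2/3})$.
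\end{Prop}

\begin{Proof}
Take means $(\frac14,\frac34)$ in the first half of the game and $(\frac34,\frac14)$ in the second. By Theorem \ref{thTrack}, a master with $\E C_T\geq3T/8$ on this instance has $\sigma\sqrt R\geq T/64$.

(a) With error $\rho$ we may take $R=\rho$ and $\sigma=\rho+\sqrt T/2$. Moreover, $\E C_T\geq T/2-O(\sqrt T)-\rho$. So either $\rho=\Omega(T)$ or $(\rho+\sqrt T/2)\sqrt\rho\geq T/64$.

(b) Give zero costs to the constantly many initial rounds with $\gamma_t>\frac14$, and consider the remaining game. On the instance above, for fixed $\epsilon>0$ and $\epsilon T\leq t\leq(1-\epsilon)T$, the estimated lead of expert 1 has mean $\Omega(T)$ and variance $O(T^{4/3})$. So bFPL selects expert 1 in all but $o(T)$ rounds in expectation, and $\E C_T=T/2+o(T)$. Hence some independent adversary, with zero costs in the initial rounds, causes $\Var C_T=\Omega(T^{4/3})$.

To pass to a fixed sequence, let $\omega$ be all internal randomness of bFPL, and let $d_t=\E[C_T|\omega,c_1,\dots,c_t]-\E[C_T|\omega,c_1,\dots,c_{t-1}]$. In the initial rounds $d_t=0$. Unless round $t$ explores, $c_t$ affects no decision, and $|d_t|\leq1$. By Cauchy--Schwarz, $(\E_\omega d_t)^2\leq2+2\gamma_t\E_\omega d_t^2$. The $\E_\omega d_t$ are the martingale differences of $\E[C_T|c]$, and $\sum_t\E d_t^2\leq\Var C_T$. So $\Var\E[C_T|c]\leq2T+\frac12\Var C_T$, and therefore $\E\Var(C_T|c)\geq\frac12\Var C_T-2T$.
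\end{Proof}

\section{Shadowing: oblivious $\not\Rightarrow$ adaptive}\label{secAdaptive}

An adaptive adversary can make $\Var C_T$ large for a trivial reason: it can set all later costs to $0$ or all to $1$, depending on one random decision. The meaningful question is whether $C_T$ stays close to a benchmark evaluated on the \emph{realized} sequence. With full information it can. Fixed Share shadows $F_T$ with error $O(\sqrt T)$ against adaptive adversaries, because its cost differs from $\sum_{t,i}q_t^ic_t^i$ by a martingale with bounded differences. With bandit feedback, no choice of benchmark achieves this.

\begin{Theorem}\label{thAdaptive}
There is an absolute constant $\kappa>0$ with the following property. If a master with regret $R\geq1$ shadows some benchmark with error $\rho\geq\sqrt T$ against adaptive adversaries, then
\[
\rho\geq\kappa\,\frac{T^{2/3}}{R^{1/6}\log T}.
\]
\end{Theorem}

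For $R=\tilde O(\sqrt T)$ this is $\tilde\Omega(T^{7/12})$. It exceeds $\sqrt T$ polynomially whenever $R\leq T^{1-\epsilon}$ for a fixed $\epsilon>0$.

The idea is as follows. By Theorem \ref{thTrack}, the benchmark must be lower when an expert's advantage persists from one block of rounds to the next. An adaptive adversary can create a small amount of such persistence using only costs that the master has not seen. This moves the benchmark and leaves the law of $C_T$ unchanged.

\begin{Proof}
We may assume $n=2$, by giving all further experts the costs of expert 2. We may assume that $T$ is a power of two, by appending zero costs to a game of at least half the length. If $128\rho\sqrt R>T$, then $\rho^3\sqrt R\geq T^2/128$ and we are done. Otherwise $\rho\leq T/128$, and the least power of two $\ell_*\geq128\rho\sqrt R$ is at most $T$.

A round \emph{with parameter $\mu$} has costs $(x,1-y)$, where $x$ and $y$ are independent bits with mean $\mu$. Let $U$ be the uniform distribution on $[\frac14,\frac34]$. For a power of two $\ell\leq T$, split the game into blocks of length $\ell$, and draw one parameter from $U$ for each block, independently. Let $\varphi(\ell)$ be the resulting expectation of the benchmark $f$.

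For $\ell=1$ we have $\E C_T=T/2$. By Proposition \ref{propShadow} the master has fluctuation $2\rho$. So for $\ell=\ell_*$, Theorem \ref{thTrack}, applied conditionally on the parameters, gives
\[
\E C_T\leq\tfrac38T+8\rho\sqrt R\;T/\ell_*\leq\tfrac7{16}T.
\]
Hence $\varphi(1)-\varphi(\ell_*)\geq T/16-2\rho\geq T/32$. We will show that, for $2\ell\leq T$,
\begin{equation}\label{eqScale}
|\varphi(2\ell)-\varphi(\ell)|=O\big(\rho\sqrt\ell\,\log^{3/2}T\big).
\end{equation}
Summing over $\ell=1,2,4,\dots,\ell_*/2$ then gives $T^2=O(\rho^2\ell_*\log^3T)=O(\rho^3\sqrt R\log^3T)$, as required. It remains to prove (\ref{eqScale}).

\medskip\noindent\emph{A family of adversaries.}
In each round the master learns exactly one of the bits $x_t,y_t$. Call it $o_t$, and call the hidden one $h_t$. Given the parameter, the past and $I_t$, these are again independent bits with the same mean. An adaptive adversary knows both after the round. For a block of length $\ell$ with parameter $\mu$, define
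\[
S=\sum_{t\text{ in the block}}\frac{h_t-\mu}{\mu(1-\mu)},\qquad B=16\sqrt{\ell\log T},
\]
\[
S'=S\,\mathbf 1_{|S|\leq B/2},\qquad\bar S=\frac{S'-\E[S'|\mu]}B.
\]
We have $|S|\leq4\ell\leq2T$, and Hoeffding's inequality gives $\Prob(|S|>B/2\mid\mu)\leq2T^{-4}$. Since $\E[S|\mu]=0$, it follows that
\begin{equation}\label{eqS}
|\bar S|\leq1,\qquad\E[\bar S|\mu]=0,\qquad\E\big[|B\bar S-S|\bigm|\mu\big]\leq8T^{-3}.
\end{equation}
Let $w(\mu,\mu')=2\mu-\frac12-\mathbf 1_{\mu>\mu'}$. Then $|w|\leq1$ and $\int w(\mu,\mu')\,U(d\mu')=0$. Integration by parts shows that, for smooth $\chi$,
\begin{equation}\label{eqParts}
\chi(\mu')-\int\chi\,dU=\frac12\int w(\mu,\mu')\,\chi'(\mu)\,U(d\mu).
\end{equation}

For $\lambda\geq0$ and $|\epsilon|\leq1-\lambda$, consider the following adaptive adversary. It groups the blocks into consecutive pairs. For the first block of a pair it draws a fresh parameter $\mu$ from $U$. After that block it computes $\bar S$, and draws the parameter $\mu'$ of the second block from the probability distribution
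\[
\lambda\,\delta_\mu(d\mu')+\big(1-\lambda+\epsilon\,\bar S\,w(\mu,\mu')\big)\,U(d\mu'),
\]
where $\delta_\mu$ is the point mass at $\mu$. The rule that generates the array $(o_t,h_t)_{t\leq T}$ does not involve the decisions. So this array is independent of the master's internal randomness, and its parts in different pairs are independent.

Let $g=f(c)-f(0)-\frac12\sum_t(c_t^1+c_t^2)$ and $\Phi(\lambda,\epsilon)=\E g=\E f-f(0)-T/2$. As $f$ is a benchmark, $|g|\leq2T$, and $g$ depends only on the differences $c_t^1-c_t^2=o_t+h_t-1$. Note that $\Phi(1,0)-\Phi(0,0)=\varphi(2\ell)-\varphi(\ell)$.

\medskip\noindent\emph{The master does not notice $\epsilon$.}
Given $\mu$, the variable $\bar S$ is centered and independent of the observed bits of its block. So the law of $(o_t)_{t\leq T}$ does not depend on $\epsilon$. Neither does the law of $C_T$, which is a function of these bits and the master's randomness. The shadowing assumption gives
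\begin{equation}\label{eqBlind}
|\Phi(\lambda,\epsilon)-\Phi(\lambda,0)|\leq2\rho.
\end{equation}

\medskip\noindent\emph{The benchmark does.}
The law of each pair is affine in $(\lambda,\epsilon)$. Thus $\Phi$ is a polynomial, and each partial derivative is a sum with one term per pair. Fix a pair, and let $G$ be $g$ averaged over all other pairs at the current $(\lambda,\epsilon)$. Let $\E_{\mu,\mu'}$ be the expectation when the bits of this pair are independent with parameters $\mu$ and $\mu'$, and let $\psi(\mu,\mu')=\E_{\mu,\mu'}G$. Since $G$ depends only on the sums $o_t+h_t$, the observed and hidden bits contribute equally to $\partial_\mu\psi$. That is, $\partial_\mu\psi=2\E_{\mu,\mu'}[GS]$. By (\ref{eqParts}) with $\chi=\psi(\cdot,\mu')$, the term of this pair in $\partial_\lambda\Phi$ is
\[
\int\psi(\mu',\mu')\,dU-\iint\psi\,dU\,dU=\iint w\;\E_{\mu,\mu'}[GS]\,dU\,dU.
\]
Its term in $\partial_\epsilon\Phi$ is $\iint w\;\E_{\mu,\mu'}[G\bar S]\,dU\,dU$. There are at most $T/2$ pairs, so (\ref{eqS}) gives
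\begin{equation}\label{eqTransport}
|\partial_\lambda\Phi-B\,\partial_\epsilon\Phi|\leq8/T
\end{equation}
on the whole triangle of admissible $(\lambda,\epsilon)$.

\medskip\noindent\emph{Combining the two.}
Let $0\leq\epsilon\leq\min\{1-\lambda,B\lambda\}$. Move from $(\lambda,0)$ to $(\lambda,-\epsilon)$, and from there along a straight line to $(\lambda-\epsilon/B,0)$. Both moves stay in the triangle. The first changes $\Phi$ by at most $2\rho$, by (\ref{eqBlind}). The second changes it by at most $8\epsilon/(BT)\leq1$, by (\ref{eqTransport}). With $\epsilon$ maximal, such a step either multiplies $1-\lambda$ by $1+1/B$ or reaches $\lambda=0$. So $O(B\log T)$ steps lead from $\lambda=1-T^{-2}$ to $\lambda=0$. Finally, the cost distributions for $(1,0)$ and $(1-T^{-2},0)$ have total variation distance at most $1/(2T)$, so their values of $\Phi$ differ by at most $2$. Altogether $|\Phi(1,0)-\Phi(0,0)|=O(\rho B\log T)$, which is (\ref{eqScale}).
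\end{Proof}

\section{Discussion}

Our results can be summarized as follows.

\begin{quote}\itshape
Against an oblivious adversary, a bandit algorithm with near-optimal regret can have a total cost that is determined by the cost sequence up to $\tilde O(\sqrt{nT})$. To achieve this, it must sometimes do much better than the best expert. Against an adaptive adversary, it cannot follow any benchmark this closely.
\end{quote}

In view of \cite{CL}, the cost of such an algorithm is predictable even though the number of times it selects each expert is not.

Several questions remain. Theorems \ref{thMain} and \ref{thLower}(a) differ by a factor $O(L^2)$, and our proof of the sharp dependence on $n$ uses independent adversaries rather than fixed sequences. We have no upper bound matching Theorem \ref{thAdaptive}, and do not claim that the exponent $7/12$ is optimal. Finally, sFS relies on explicit sampling probabilities and on a weight for each expert. It would be interesting to know whether FPL can have predictable costs in geometric online optimization, where the experts are accessible only through a minimization oracle.

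\end{document}
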